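# The Cost of Regular Quadratic Reformulation in Penalized Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized semidefinite programming recovers a feasible point of a quadratically-constrained quadratic program from any sufficiently close, well-conditioned initial point, and the admissible distance does not depend on the dimension. The method extends to polynomial constraints through auxiliary variables. We show that the dimension-free guarantee does not survive this step.

We consider $m\le n$ equations of fixed degree $d$ in $n$ variables, with bounded nonlinear terms. We allow every *regular* reformulation of these terms, of any size: the auxiliary variables are defined by a nonsingular square system of quadratic equations, with no redundant constraints. We ask for a radius that is valid for all well-conditioned affine terms. The best radius has order $m^{-1/4}$ for worst-case cubic systems and $n^{-1/6}$ for a worst-case quartic equation. For Gaussian systems of any degree $d\ge4$, it has order $\min\{m^{-1/4},n^{-1/6}\}$ with high probability. These limits apply both to the known sufficient condition and to actual tightness on a suitably scaled ball of initial points. For Gaussian systems, one explicit reformulation attains the optimal order of both the radius and the number of auxiliary variables.

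**Keywords:** Semidefinite programming · Polynomial optimization · Quadratic reformulation · Lower bounds

## 1 Introduction

The subject of this paper is the reduction of polynomial optimization to quadratically-constrained quadratic programming (QCQP). Once enough products are named as new variables, every polynomial constraint becomes quadratic. Methods for QCQP are therefore commonly regarded as methods for polynomial optimization, and several reduction schemes are in use [6].

One such method is the penalized semidefinite program (SDP) of Madani, Kheirandishfard, Lavaei and Atamtürk [1]. Their main theorem says that the penalized SDP returns a feasible point if the initial point is within distance $s/(4\|P\|)$ of the feasible set. Here $s$ is the smallest singular value of the constraint Jacobian, and $\|P\|$ is the norm of the quadratic terms. For the full semidefinite cone, the dimension plays no role.

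Appendix A of [1] defines a broad class of quadratic reformulations and shows that they preserve the linear independence constraint qualification (LICQ). The method therefore works for polynomial problems within *some* positive radius. We ask how large the best reformulation can make that radius.

### 1.1 Contributions

We bound the radius over all regular reformulations, a class that contains those of [1]. A reformulation may be of any size and may depend arbitrarily on the nonlinear coefficients. Like the usual substitution schemes, it must serve all affine terms. With the Jacobian and the nonlinear terms normalized, the results are as follows.

| System of $m\le n$ equations | Order of the best radius |
|---|---|
| Quadratic (from [1]) | at least $1$ |
| Cubic, worst case or Gaussian | $m^{-1/4}$ |
| One quartic equation, worst case | $n^{-1/6}$ |
| Gaussian, any fixed degree $d\ge4$ | $\min\{m^{-1/4},n^{-1/6}\}$ |

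A single cubic equation can thus be reformulated with only a constant loss, but a large cubic system or a single quartic cannot. The matching constructions can improve on monomial substitution, whose radius is $O(n^{-1/4})$ even for one Gaussian cubic. For Gaussian systems they also have the least possible size up to a constant factor, which is $n^{\lceil d/3\rceil}$ auxiliary variables for one equation. Outside the cases in the table, our worst-case bounds do not match.

The closest earlier results concern a fixed quadratic formulation. Explicit penalty parameters for a related relaxation are given in [2]. Cifuentes, Agarwal, Parrilo and Thomas [3] prove local exactness of SDP relaxations, with quantitative bounds for quadratic varieties, and also treat problems with auxiliary variables. Cifuentes, Harris and Sturmfels [4] describe the region of exactness through the dual certificate that we use in Lemma 1. Polyak's convexity principle [5] gives a dimension-free radius of the same form as in [1]. We know of no earlier limit on the radius that holds for all reformulations. Regarding size, Anthony, Boros, Crama and Gruber [7] obtain the order $n^{d/2}$ in the different setting of unconstrained binary optimization.

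Our main step shows that a large radius forces the coefficient tensor to factor through a Euclidean space with small norm, whatever the dimension of that space. The spectral test that rules this out is standard for factorization norms [8]. Random tensors have been used to separate other norms from the supremum norm, for example in quantum query complexity [9] and for sums of squares [10]. The size bound combines the one-third/two-thirds splitting of arithmetic circuits [11] with parameter counting as in [12].

### 1.2 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a homogeneous polynomial map or a multilinear map, $\|\cdot\|$ is the largest norm of a value at unit arguments. We write $\sigma_{\min}(M)=\min_{\|\lambda\|=1}\|M^\top\lambda\|$. If $W$ is a symmetric vector-valued bilinear map, $W_\mu$ is the symmetric matrix of the form $\mu^\top W$. The standard basis vectors are $e_i$. Throughout, $d\ge3$ and $1\le m\le n$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

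### 1.3 Outline

Section 2 recalls the penalized SDP and defines regular reformulations. Section 3 states and proves the theorems, and Section 4 lists what remains open. Appendix A counts auxiliary variables. Appendix B states the classical facts (B1)–(B4) used in the proofs.

## 2 Preliminaries

### 2.1 Penalized SDP

Consider quadratic equations $q_i(z)=0$ with quadratic parts $z^\top A_iz$, solution set $\mathcal G$ and Jacobian $\mathcal J(z)$. Put $P(\lambda)=\sum_i\lambda_iA_i$ and $\|P\|=\max_{\|\lambda\|=1}\|P(\lambda)\|$. For the zero objective, the penalized SDP with initial point $\hat z$ is

$$\min_{z,\;Y\succeq0}\ \|z-\hat z\|^2+\operatorname{tr}Y\qquad\text{s.t.}\quad q_i(z)+\langle A_i,Y\rangle=0\ \text{ for all } i. \tag{1}$$

This is an SDP in the variables $z$ and $zz^\top+Y$. It is *tight* if it has a unique optimal solution and that solution has $Y=0$. In that case $z$ is the unique point of $\mathcal G$ nearest to $\hat z$.

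Theorem 2 of [1], specialized to equations and the full semidefinite cone, states that (1) is tight if

$$4\,\|P\|\,\operatorname{dist}(\hat z,\mathcal G)<\sigma_{\min}(\mathcal J(\hat z)). \tag{2}$$

It also gives tightness under (2) for any quadratic objective, provided the penalty weight is large enough. Our positive results verify (2), so they cover such objectives too.

### 2.2 Quadratic reformulation

Place the initial point at the origin and write a system of $m$ polynomial equations as

$$b+Jx+f(x)=0,\qquad f=f_2+\dots+f_d, \tag{3}$$

where $f_k:\mathbb R^n\to\mathbb R^m$ is homogeneous of degree $k$. We call $f$ *normalized* if $\|f_k\|\le1$ for all $k$. The pair $(b,J)$ is *$\rho$-admissible* if $\sigma_{\min}(J)\ge1$ and (3) has a solution of norm less than $\rho$.

**Definition 1 (Regular Reformulation).** A regular reformulation of $f$ with $o$ auxiliary variables is a pair of polynomial maps $v:\mathbb R^{n+o}\to\mathbb R^o$ and $w:\mathbb R^{n+o}\to\mathbb R^m$ of degree at most two such that, for every $x\in\mathbb R^n$:

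- the system $v(x,y)=0$ has exactly one solution $y=\phi(x)$, and $\partial v/\partial y$ is nonsingular there;
- $w(x,\phi(x))=f(x)$.

It is *monomial* if the components of $\phi$ are scalar multiples of distinct monomials.

In [1], the map $v(x,\cdot)$ is required to be invertible. This implies the first property, because $v(x,y+h)-v(x,y-h)=2\,\partial_yv(x,y)h$.

The map $\phi$ is real analytic by the implicit function theorem. After translating $y$, we assume $\phi(0)=0$. Put

$$\Phi(x)=(x,\phi(x)),\qquad L=\|D\Phi(0)\|\ge1.$$

In the variable $z=(x,y)$, system (3) becomes

$$b+Jx+w(z)=0,\qquad v(z)=0, \tag{4}$$

and the initial point becomes $\Phi(0)=0$. From now on, (1) and (2) refer to (4).

## 3 The radius of a reformulation

We measure a reformulation in two ways. The first asks how far condition (2) reaches. The second concerns actual tightness, so it also limits any sharper analysis that certifies a ball of initial points.

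**Definition 2 (Radii).** The *certified radius* of a reformulation is the supremum of those $\rho$ for which (2) holds at $\hat z=0$ for every $\rho$-admissible pair. The *tightness radius* is the supremum of those $\rho$ for which (1) is tight for every $\rho$-admissible pair and every $\hat z$ with $\|\hat z\|<L\rho$.

The factor $L$ converts lengths in $x$ to lengths in $z$. Without it, one could inflate all distances by adding a magnified copy of $x$ to the auxiliary variables. Our constructions have $L=1$.

For normalized quadratic $f$ and no auxiliary variables, (2) shows that both radii are at least $1/10$.

### 3.1 Theoretical analysis

Define

$$\Delta=\begin{cases}m^{1/4},&d=3,\\ \max\{m^{1/4},n^{1/6}\},&d\ge4,\end{cases}\qquad\quad N_k=\max\{mn^{\lfloor k/3\rfloor},\,n^{\lceil k/3\rceil}\}. \tag{5}$$

The first theorem treats the worst case. All three theorems are proved in Section 3.2.

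**Theorem 1.**

(a) *There is a normalized $f$ such that both radii of every regular reformulation of $f$ are at most $C/\Delta$.*

(b) *Every normalized $f$ has a regular reformulation with both radii at least $c\,(mn^{d-3})^{-1/(2d-2)}$.*

*The bounds match for $d=3$, where the order is $m^{-1/4}$, and for $d=4$, $m=1$, where it is $n^{-1/6}$.*

For random systems the answer is sharp in every degree. Call $f$ *Gaussian* if $f_k(x)=n^{-1/2}T_kx^{\otimes k}$ for $2\le k\le d$, where the entries of the matrices $T_k\in\mathbb R^{m\times n^k}$ are independent standard normal variables.

**Theorem 2.** *With probability at least $1-Ce^{-cn}$, a Gaussian $f$ satisfies $\|f_k\|\le C$ for all $k$ and has the following properties.*

(a) *Every regular reformulation has both radii at most $C/\Delta$ and at least $cN_d$ auxiliary variables.*

(b) *Some regular reformulation has both radii at least $c/\Delta$ and at most $CN_d$ auxiliary variables.*

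(c) *Every regular monomial reformulation has both radii at most $Cn^{-1/4}$.*

The tightness radius involves initial points whose auxiliary coordinates are perturbed. For square cubic systems and auxiliary variables of bounded degree, the loss already occurs at the unperturbed point.

**Theorem 3.** *For every $n$ there is a homogeneous cubic $f:\mathbb R^n\to\mathbb R^n$ with $\|f\|\le1$ and the following property. Take any regular reformulation in which $\phi$ is a polynomial map of degree at most $K$, and let $0<\rho\le1/2$. If (1) is tight at the single point $\hat z=0$ for every $\rho$-admissible pair, then*

$$\rho\le CK^{5/2}n^{-1/4}.$$

These losses do not come from any difficulty in solving (3). For normalized $f$, (B1) gives $\|Df(x)\|\le1/3$ on the ball of radius $1/8$. If $(b,J)$ is $1/16$-admissible and $J^+$ is the pseudoinverse of $J$, then $\|J^+b\|\le1/12$. Hence $x\mapsto-J^+(b+f(x))$ is a contraction of that ball, and its fixed point solves (3). This is an elementary form of Smale's dimension-free estimates for Newton's method [13].

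### 3.2 Proof of theorems

An invertible linear recombination of the equations does not change (1). We use this to put (4) in a normal form around a point $z^*=\Phi(x^*)$.

Write $z-z^*=\xi=(\xi_x,\xi_y)$. Multiply $v$ by the inverse of $\partial_yv(z^*)$, and use the result to eliminate the term linear in $\xi_y$ from the first block of (4). The equations become

$$u^*+J^*\xi_x+W(\xi,\xi)=0,\qquad \xi_y-G\xi_x-V(\xi,\xi)=0, \tag{6}$$

where $u^*=b+Jx^*+f(x^*)$, $J^*=J+Df(x^*)$ and $G=D\phi(x^*)$. The symmetric bilinear maps $V,W$ depend on $x^*$ but not on $(b,J)$. For a multiplier $\lambda=(\mu,\nu)$ of (6),

$$\mathcal J(z^*)^\top\lambda=(J^{*\top}\mu-G^\top\nu,\ \nu),\qquad P(\lambda)=W_\mu-V_\nu. \tag{7}$$

Let $\Psi(h)=\Phi(x^*+h)-z^*$, with homogeneous Taylor terms $\Psi_1,\Psi_2,\dots$. Thus $\Psi_1h=(h,Gh)$. With $\bar V=(0,V)$, Definition 1 gives

$$\Psi=\Psi_1+\bar V(\Psi,\Psi),\qquad f(x^*+h)=f(x^*)+Df(x^*)h+W(\Psi(h),\Psi(h)). \tag{8}$$

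The first two lemmas hold for any system of quadratic equations. They turn tightness into a bound on $P(\lambda)$.

**Lemma 1.** *Let $z^*\in\mathcal G$, let $\mathcal J(z^*)$ have full row rank, and suppose $2(z^*-\hat z)+\mathcal J(z^*)^\top\lambda=0$. Then $(z^*,0)$ is optimal for (1) if and only if $I+P(\lambda)\succeq0$.*

*Proof.* Add the constraints, weighted by $\lambda$, to the objective and expand around $z^*$. At every feasible $(z,Y)$ the objective equals

$$\|z^*-\hat z\|^2+\big\langle I+P(\lambda),\ (z-z^*)(z-z^*)^\top+Y\big\rangle. \tag{9}$$

This proves sufficiency. For necessity, fix a vector $h$. By the implicit function theorem, for small $\varepsilon>0$ there is a feasible pair with $Y=\varepsilon hh^\top$ and $z-z^*=O(\varepsilon)$. Optimality and (9) give $\varepsilon h^\top(I+P(\lambda))h+O(\varepsilon^2)\ge0$. ∎

**Lemma 2.** *Let $0\in\mathcal G$ and let $\mathcal J(0)$ have full row rank. If (1) is tight whenever $\|\hat z\|<R$, then $2R\|P(\lambda)\|\le\|\mathcal J(0)^\top\lambda\|$ for all $\lambda$.*

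*Proof.* Let $\lambda\neq0$ and $\hat z_t=t\mathcal J(0)^\top\lambda$. The multiplier at $z^*=0$ is $2t\lambda$. By (9), the origin is the unique point of $\mathcal G$ nearest to $\hat z_t$ for small $t>0$.

Every point of the open ball of radius $R$ has a unique nearest point in $\mathcal G$. By (B2), the origin therefore remains nearest as long as $\|\hat z_t\|<R$. By tightness, $(0,0)$ solves (1) for these $t$, and Lemma 1 gives $I+2tP(\lambda)\succeq0$. The same argument applies to $-\lambda$. ∎

In Lemmas 3 and 4 we use (6) at $x^*=0$, so that $u^*=b$, $J^*=J$ and $\|\Psi_1\|=L$. The next lemma reduces both radii to one inequality.

**Lemma 3.** *Suppose that one of the two radii exceeds $\rho>0$. Then, for every $J$ with orthonormal rows and every $\lambda=(\mu,\nu)$,*

$$\rho\,\|\mu\|\,\|P(\lambda)\|\le d\,\|\mathcal J(0)^\top\lambda\|^2. \tag{10}$$

*Proof.* Assume $\mu\ne0$ and put $\zeta=\mathcal J(0)^\top\lambda$. Neither $\zeta$ nor $P(\lambda)$ depends on $b$.

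Suppose that the tightness radius exceeds $\rho$. Lemma 2 with $b=0$ gives $2L\rho\|P(\lambda)\|\le\|\zeta\|$. By (7), $\Psi_1^\top\zeta=J^\top\mu$, so $\|\mu\|\le L\|\zeta\|$. Multiplying the two inequalities gives (10).

Suppose that the certified radius exceeds $\rho$. Let $\bar\mu=\mu/\|\mu\|$ and $p(t)=t+\bar\mu^\top f(tJ^\top\bar\mu)$. This polynomial has degree at most $d$ and $p'(0)=1$. By (B3), some $t$ with $|t|<\rho$ satisfies $|p(t)|\ge\rho/(2d)$. Put $x=tJ^\top\bar\mu$ and $b=-Jx-f(x)$. Then $(b,J)$ is $\rho$-admissible and $|\mu^\top b|\ge\rho\|\mu\|/(2d)$.

Let $z$ be a point of $\mathcal G$ nearest to the origin. Condition (2) implies $4\|z\|\|P(\lambda')\|\le\|\mathcal J(0)^\top\lambda'\|$ for all $\lambda'$. This statement is invariant under recombination of the equations, so it holds for (6). Since $\mu^\top b+\zeta^\top z+z^\top P(\lambda)z=0$, we obtain

$$\frac{\rho\|\mu\|}{2d}\le\frac54\|\zeta\|\|z\|.$$

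Multiply by $\|P(\lambda)\|$ and use $4\|z\|\|P(\lambda)\|\le\|\zeta\|$ again. ∎

Changing the sign of $J$ separates the two terms of $P(\lambda)$. The resulting powers of $L$ will cancel in (8).

**Lemma 4.** *Under the assumption of Lemma 3, with $\delta=5d/\rho$,*

$$\|V\|\le\delta/L,\qquad\|W\|\le\delta/L^2. \tag{11}$$

*Proof.* Take any $\zeta=(\zeta_x,\nu)\in\mathbb R^{n+o}$ and any $\mu$ with $\|\mu\|=\|\Psi_1^\top\zeta\|$. Choose $J$ with orthonormal rows such that $J^\top\mu=\Psi_1^\top\zeta=\zeta_x+G^\top\nu$. By (7), both $(J,\mu,\nu)$ and $(-J,-\mu,\nu)$ give $\mathcal J(0)^\top\lambda=\zeta$. Thus (10) bounds both matrices $\pm W_\mu-V_\nu$, and hence

$$\rho\,\|\Psi_1^\top\zeta\|\,\max\{\|W_\mu\|,\|V_\nu\|\}\le d\,\|\zeta\|^2.$$

Let $\zeta_0$ be a unit vector with $\|\Psi_1^\top\zeta_0\|=L$. Taking $\zeta=\zeta_0$ and maximizing over $\mu$ gives $\rho L^2\|W\|\le d$.

Next let $\nu$ be a unit vector and put $\zeta_\pm=(0,\nu)\pm2\zeta_0$. Then $\|\Psi_1^\top\zeta_\pm\|\ge L$ and $\|\zeta_+\|^2+\|\zeta_-\|^2=10$. The $y$-parts of $\zeta_\pm$ average to $\nu$, so $\|V_\nu\|\le5d/(\rho L)$. ∎

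We now express the obstruction in terms of $f$ alone. Write

$$f_{3,a}(x)=\sum_{i,j,l}S_{ai,jl}\,x_ix_jx_l,\qquad f_{4,1}(x)=\sum_{a,i,j,l}S'_{ai,jl}\,x_ax_ix_jx_l,$$

where $f_{k,a}$ is component $a$ of $f_k$, the array $S$ is symmetric in $i,j,l$, and $S'$ is symmetric in all four indices. View $S$ as an $mn\times n^2$ matrix and $S'$ as an $n^2\times n^2$ matrix. With $0/0=0$, define

$$\chi_3=\frac{\|S\|_F^2}{\sqrt{mn^3}\,\|S\|},\qquad\chi_4=\frac{\|S'\|_F^2}{n^2\,\|S'\|}.$$

**Lemma 5.**

(a) *Suppose that vectors $r_{ai},s_{jl}$ in a Euclidean space of any dimension satisfy*

$$f_{3,a}(x)=\sum_{i,j,l}\langle r_{ai},s_{jl}\rangle x_ix_jx_l\quad\text{for all }a. \tag{12}$$

*Then $\max\|r_{ai}\|\cdot\max\|s_{jl}\|\ge\chi_3$. The analogous statement holds for $f_{4,1}$ and $\chi_4$.*

(b) *If (11) holds at $x^*=0$ for some $\delta$, then $2\delta^2\ge\chi_3$ and $5\delta^3\ge\chi_4$. If the reformulation is monomial, then also $8mn\delta^4\ge\|S\|_F^2$.*

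*Proof.* (a) The symmetrization of the array $\langle r_{ai},s_{jl}\rangle$ is $S$, and symmetrization is an orthogonal projection. Therefore

$$\|S\|_F^2=\sum S_{ai,jl}\langle r_{ai},s_{jl}\rangle\le\|S\|\Big(\sum\|r_{ai}\|^2\Big)^{1/2}\Big(\sum\|s_{jl}\|^2\Big)^{1/2}.$$

The last two sums have $mn$ and $n^2$ terms. The quartic case is identical, with $n^2$ terms in each sum.

(b) Comparing homogeneous terms in (8) gives $\Psi_2=\bar V(\Psi_1,\Psi_1)$ and $\Psi_3=2\bar V(\Psi_1,\Psi_2)$, and then

$$f_3=2W(\Psi_1,\Psi_2),\qquad f_4=W(\Psi_2,\Psi_2)+4W\big(\Psi_1,\bar V(\Psi_1,\Psi_2)\big).$$

Put $s_{jl}=\bar V(\Psi_1e_j,\Psi_1e_l)$. Then $\Psi_2(x)=\sum s_{jl}x_jx_l$ and $\|s_{jl}\|\le\delta L$. Identity (12) holds with $r_{ai}=2W_{e_a}\Psi_1e_i$, and $\|r_{ai}\|\le2\delta/L$.

The quartic identity holds with the vectors $r'_{ai}$ defined by

$$\langle r'_{ai},s\rangle=e_1^\top W(s_{ai},s)+4e_1^\top W\big(\Psi_1e_a,\bar V(\Psi_1e_i,s)\big).$$

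By (11), $\|r'_{ai}\|\le5\delta^2/L$. Part (a) now gives the first two claims.

In a monomial reformulation, $s_{jl}=s_{lj}$ is either zero or a multiple of the coordinate vector of the variable that represents $x_jx_l$. The vectors $s_{jl}$ with $j\le l$ are thus orthogonal. Bessel's inequality gives $\sum_{j,l}\langle r_{ai},s_{jl}\rangle^2\le8\delta^4$. Sum over $(a,i)$ and note that symmetrization does not increase the Frobenius norm. ∎

The next lemma supplies all the matching reformulations. It splits each homogeneous term into three factors.

**Lemma 6.** *For each $k=3,\dots,d$, choose positive integers $\alpha,\beta,\gamma$ (depending on $k$) with sum $k$. Let $B_k$ be a bilinear map into $\mathbb R^{m\times n^\alpha}$, equipped with the Frobenius norm, such that*

$$f_k(x)=B_k(x^{\otimes\beta},x^{\otimes\gamma})\,x^{\otimes\alpha}.$$

*Let $\theta>0$ satisfy $\|f_2\|\le\theta$ and $\|B_k\|\le\theta^{k-1}$. Let $\ell$ be the largest of all the chosen integers, and put $p_1=x$. Then*

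$$p_j=\theta\,p_{j-1}\otimes x\quad(2\le j\le\ell),\qquad H_k=\theta^{2-k}B_k(p_\beta,p_\gamma),\qquad w=f_2(x)+\theta\sum_{k=3}^dH_kp_\alpha \tag{13}$$

*is a regular reformulation with auxiliary variables $p_2,\dots,p_\ell,H_3,\dots,H_d$. Both of its radii are at least $1/(48d\theta)$.*

*Proof.* The defining equations are triangular, so $v(x,\cdot)$ is invertible. Their solution is $p_j=\theta^{j-1}x^{\otimes j}$ and $H_k=\theta^{-\alpha}B_k(x^{\otimes\beta},x^{\otimes\gamma})$. Hence $w(\Phi(x))=f(x)$ and $L=1$.

There are fewer than $3d$ vector-valued quadratic terms in (13), each of norm at most $\theta\|z\|^2$. So $\|P\|\le\kappa:=3d\theta$. If $\theta\|x\|\le1$, each block of $\phi(x)$ has norm at most $\theta\|x\|^2$, so $\|\phi(x)\|\le\kappa\|x\|^2$.

Let $\rho=1/(16\kappa)$, let $(b,J)$ be $\rho$-admissible, and let $\|\hat z\|<\rho$. A solution of (3) with $\|x\|<\rho$ has $\|\Phi(x)\|<2\rho$, so $\operatorname{dist}(\hat z,\mathcal G)<3\rho$. Since $\mathcal J(0)=\operatorname{diag}(J,I)$,

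$$\sigma_{\min}(\mathcal J(\hat z))\ge1-2\kappa\rho=\tfrac78>\tfrac34\ge4\|P\|\operatorname{dist}(\hat z,\mathcal G).$$

Thus (2) holds at every such $\hat z$. ∎

It remains to estimate these quantities for Gaussian systems. Call the split *balanced* if $\alpha=\lfloor k/3\rfloor$ and $\gamma=\lceil k/3\rceil$. In that case $\alpha\le\beta\le\gamma$.

**Lemma 7.** *With probability at least $1-Ce^{-cn}$, a Gaussian $f$ satisfies*

$$\|f_k\|\le C,\qquad\|S\|_F^2\ge cmn^2,\qquad\chi_3\ge c\sqrt m,\qquad\chi_4\ge c\sqrt n\ \ (\text{if }d\ge4),$$

*and has balanced splits with $\|B_k\|\le C\sqrt{N_k/n}$. Moreover, for all $m\le n$, some normalized $f$ satisfies these bounds on $\chi_3$ and $\chi_4$.*

*Proof.* Apply (B4) to $T_k$, viewed as a tensor of format $m\times n\times\dots\times n$. This gives $\|f_k\|\le C$. Viewed in the format $mn^\alpha\times n^\beta\times n^\gamma$, the tensor $n^{-1/2}T_k$ defines $B_k$. Its largest dimension is $N_k$, so $\|B_k\|\le C\sqrt{N_k/n}$.

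The matrix $\sqrt n\,S$ is an average of six $mn\times n^2$ standard Gaussian matrices. Likewise, $\sqrt n\,S'$ is an average of twenty-four $n^2\times n^2$ standard Gaussian matrices. Applying (B4) to each gives $\|S\|,\|S'\|\le C\sqrt n$.

The variables $n\|S\|_F^2$ and $n\|S'\|_F^2$ are chi-squared with $m\binom{n+2}3$ and $\binom{n+3}4$ degrees of freedom. Hence $\|S\|_F^2\ge cmn^2$ and $\|S'\|_F^2\ge cn^3$, and the bounds on $\chi_3,\chi_4$ follow. We used at most $C$ events, each failing with probability at most $e^{-n/16}$.

For $n$ above a constant, the last claim follows by dividing a successful sample by $C$. For smaller $n$, take $f=(x_1^3+x_1^4)e_1$, omit the quartic term if $d=3$, and decrease $c$. ∎

*Proof of Theorem 1.* (a) Take the normalized $f$ of Lemma 7. If either radius of a regular reformulation exceeds $\rho$, Lemmas 4 and 5 give $5d/\rho=\delta\ge c\Delta$.

(b) Use $\alpha=k-2$ and $\beta=\gamma=1$. Let $B_k(x,x')$ be the symmetric coefficient tensor of $f_k$ contracted with $x$ and $x'$. For unit $x,x'$, its entries form $mn^{k-3}$ vectors of length $n$, each of norm at most one by (B1). Hence $\|B_k\|\le\sqrt{mn^{k-3}}$. The quantity

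$$(mn^{k-3})^{1/(2k-2)}=\sqrt n\,(m/n^2)^{1/(2k-2)}$$

is at least one and nondecreasing in $k\ge3$. Apply Lemma 6 with $\theta$ equal to its value at $k=d$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 7. Lemmas 4 and 5 give the bound on the radii in (a). For monomial reformulations they give $8mn\delta^4\ge cmn^2$, which proves (c). The bound on the size in (a) holds almost surely by Lemma 8 in Appendix A.

For (b), we check that $N_k/n\le\Delta^{2k-2}$ for $3\le k\le d$.

- If $k=3j$, then $N_k/n=mn^{j-1}\le\Delta^{4+6(j-1)}=\Delta^{2k-2}$.
- If $k=3j+1$ or $k=3j+2$, then $N_k/n=n^j\le\Delta^{6j}\le\Delta^{2k-2}$.

Lemma 6 therefore applies to the balanced splits with $\theta=C\Delta$. The reformulation has fewer than $2d$ blocks of auxiliary variables, each of size at most $N_d$. ∎

*Remark 1.* A version of the obstruction holds for a single system. Take $f$ from Theorem 1(a), $b=0$, and one fixed $J$ with orthonormal rows. Suppose that a regular reformulation, possibly tailored to $J$, is tight for all $\|\hat z\|<R$. Lemma 2 with $\nu=0$ gives $\|W\|\le1/(2R)$, and with $\mu=0$ it gives $\|V\|\le L/(2R)$. So (11) holds with $\delta=L^2/(2R)$, and Lemma 5 yields $R\le CL^2/\Delta$.

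*Proof of Theorem 3.* Let $f$ be the cubic part of the normalized map in Lemma 7, with $d=3$ and $m=n$. Then $\chi_3\ge c\sqrt n$. Put $g(x)=\|\Phi(x)\|^2$, a polynomial of degree at most $2K$ with $g(0)=0$ and $g(x)\ge\|x\|^2$.

*Step 1: choice of a solution.* Let $\omega(t)=\max_{\|x\|\le t}\|\nabla g(x)\|$, which is positive for $t>0$. Applying (B3) on lines through the origin gives $\omega(\rho)\le16^K\omega(\rho/2)$. Divide $[\rho/2,\rho]$ into $K$ intervals of length $\tau=\rho/(2K)$. One of their left endpoints $t$ satisfies $\omega(t+\tau)\le16\omega(t)$. Choose $x^*$ with $\|x^*\|\le t<\rho$ and $\|\nabla g(x^*)\|=\omega(t)=:\omega$. Then

$$g(x^*+h)-g(x^*)-\nabla g(x^*)^\top h\le17\omega\tau\qquad\text{for }\|h\|\le\tau. \tag{14}$$

*Step 2: the SDP returns this solution.* Let $U$ be any orthogonal matrix, and put $J=2U-Df(x^*)$. For $s\in[0,1]$, put $x_s=sx^*$ and $b_s=-Jx_s-f(x_s)$. Since $\|Df(x_s)\|\le3/4$, each pair $(b_s,J)$ is $\rho$-admissible and each matrix $J+Df(x_s)$ is nonsingular.

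By tightness, the solution of (1) is $(\Phi(x'_s),0)$, where $x'_s$ is the unique minimizer of $g$ among the solutions of (3). Let $\mathcal S=\{s:x'_s=x_s\}$. This set contains $0$.

The Jacobian of (4) at $\Phi(x_s)$ is square and nonsingular, so the multiplier in Lemma 1 exists and is continuous in $s$. By that lemma and uniqueness, $s\in\mathcal S$ exactly when $I+P(\lambda)\succeq0$. Thus $\mathcal S$ is closed.

Now let $s\in\mathcal S$ and $s_i\to s$. We have $\|x'_{s_i}\|^2\le g(x'_{s_i})\le g(x_{s_i})$. The sequence $x'_{s_i}$ is therefore bounded, and each of its limit points solves the system for $b_s$ with $g\le g(x_s)$. By uniqueness, $x'_{s_i}\to x_s$. The map $x\mapsto Jx+f(x)$ is injective near $x_s$, so $x'_{s_i}=x_{s_i}$ for large $i$. Thus $\mathcal S$ is also open in $[0,1]$, and $1\in\mathcal S$.

*Step 3: one matrix dominates every component of $W$.* Use (6) at $z^*=\Phi(x^*)=(x^*,y^*)$, where $J^*=2U$. By (7), the multiplier is

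$$\nu=-2y^*,\qquad\mu=-\tfrac12U\nabla g(x^*).$$

Lemma 1 gives $\Lambda+W_\mu\succeq0$, where $\Lambda=I+2V_{y^*}$ does not depend on $U$. As $U$ varies, $\mu$ covers the sphere of radius $\omega/2$. Hence $\Lambda\succeq0$ and $-\Lambda\preceq\frac\omega2W_{e_a}\preceq\Lambda$ for each $a$. It follows that

$$W_{e_a}=\frac2\omega\Lambda^{1/2}Q_a\Lambda^{1/2}\quad\text{for some }Q_a\text{ with }\|Q_a\|\le1.$$

*Step 4: factorization.* By (8),

$$\|\Lambda^{1/2}\Psi(h)\|^2=\|\Psi(h)\|^2+2\langle z^*,\Psi(h)-\Psi_1h\rangle,$$

which is the left side of (14). The map $\Lambda^{1/2}\Psi$ has degree at most $K$, so (B3) gives

$$\|\Lambda^{1/2}\Psi_1\|\le\frac K\tau\sqrt{17\omega\tau},\qquad\|\Lambda^{1/2}\Psi_2\|\le\frac{K^2}{2\tau^2}\sqrt{17\omega\tau}.$$

The cubic part of $h\mapsto f(x^*+h)$ is $f$ itself, so (8) gives $f=2W(\Psi_1,\Psi_2)$. Therefore (12) holds with

$$r_{ai}=\frac4\omega Q_a\Lambda^{1/2}\Psi_1e_i,\qquad s_{jl}=\Lambda^{1/2}\Psi_2(e_j,e_l),$$

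where $\Psi_2(\cdot,\cdot)$ is the symmetric bilinear map associated with $\Psi_2$. By (B1) and Lemma 5(a),

$$c\sqrt n\le\chi_3\le\frac{34K^3}{\tau^2}=\frac{136K^5}{\rho^2}.$$

This proves the theorem. ∎

## 4 Conclusions

Regular quadratic reformulations preserve LICQ, but they cannot preserve the dimension-free radius of penalized SDP uniformly over the affine terms. The unavoidable worst-case loss has order $m^{1/4}$ for $m$ cubic equations and $n^{1/6}$ for one quartic equation. For Gaussian systems of each fixed degree, a balanced three-way split is optimal in both radius and size, up to constants.

Three questions remain open.

1. The worst-case order is undetermined outside the cases matched in Theorem 1. For square systems of degree $d\ge4$, the loss lies between $n^{1/4}$ and $n^{(d-2)/(2d-2)}$.
2. Theorem 3 gives no information when the auxiliary variables have very high degree or are not polynomials.
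3. The proofs use the uniqueness of Lagrange multipliers. They do not cover relaxations strengthened by redundant constraints, such as moment relaxations.

## Appendix A. The number of auxiliary variables

The balanced version of (13) uses at most $CN_d$ auxiliary variables for every $f$. For comparison, the bound quoted in [1, Theorem 3] has order $mn^{d+1}$ for dense systems, and naming all monomials of degree up to $\lceil d/2\rceil$ takes order $n^{\lceil d/2\rceil}$ variables. The next lemma shows that the order $N_d$ cannot be improved.

**Lemma 8.** *For every $f_d$ outside a set of Lebesgue measure zero, every regular reformulation of $f$ has $o\ge cN_d$.*

*Proof.* Let $k=\lfloor d/3\rfloor$, so that $d\ge2k+1$, and use (8) at $x^*=0$. Let $\mathcal I$ be the ideal generated by the components of $\Psi_{k+1},\dots,\Psi_{2k}$. Each of these maps has at most $o$ nonzero components.

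For $j\ge2k+1$ we have $\Psi_j=\sum_{i=1}^{j-1}\bar V(\Psi_i,\Psi_{j-i})$. In each term, one index lies between $k+1$ and $j-1$. By induction, all components of $\Psi_j$ belong to $\mathcal I$. For the same reason, so do the components of $f_d=\sum_{i=1}^{d-1}W(\Psi_i,\Psi_{d-i})$.

Each component of $f_d$ is thus a combination of $ko$ common forms of degrees $k+1,\dots,2k$, with homogeneous coefficients of the complementary degrees. Such maps $f_d$ lie in the image of a polynomial map with at most $ko\,(n^{2k}+mn^{d-k-1})$ real parameters. The space of all $f_d$ has dimension at least $mn^d/d!$. The image therefore has measure zero unless

$$o\ge\frac1{2k\,d!}\min\{mn^{d-2k},\,n^{k+1}\}.$$

Since $m\le n$, the minimum equals $mn^k$ if $d=3k$ and $n^{k+1}$ otherwise. In both cases it equals $N_d$. ∎

## Appendix B. Classical facts

**(B1)** (Banach [14].) A symmetric multilinear form on a Euclidean space has the same norm as the associated homogeneous polynomial. Composing with linear functionals gives the same for vector-valued maps. In particular, $\|Df_k(x)\|\le k\|f_k\|\|x\|^{k-1}$.

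**(B2)** (Federer [15, Theorem 4.8(6)].) Let $\mathcal G$ be a closed subset of a Euclidean space, let $z\in\mathcal G$, and let $\zeta$ be a vector. Let $t_0$ be the supremum of those $t$ for which $z$ is the unique point of $\mathcal G$ nearest to $z+t\zeta$. If $0<t_0<\infty$, then $z+t_0\zeta$ is not an interior point of the set of points with a unique nearest point in $\mathcal G$.

**(B3)** (V. Markov and Chebyshev; see [16].) If a real polynomial $p$ of degree at most $K$ satisfies $|p|\le1$ on $[-1,1]$, then $|p'(0)|\le K$, $|p''(0)|\le K^2$, and $|p|\le4^K$ on $[-2,2]$. Composing with linear functionals gives the same for vector-valued polynomials.

**(B4)** Consider an $n_1\times\dots\times n_p$ tensor with independent standard normal entries, and let $\bar n=\max_in_i$. With probability at least $1-e^{-\bar n}$, its norm as a multilinear form is at most $C_p\sqrt{\bar n}$, where $C_p$ depends only on $p$ [17]. This follows from a union bound over $1/(2p)$-nets of the unit spheres. Also, a chi-squared variable with $q$ degrees of freedom is at least $q/2$ with probability at least $1-e^{-q/16}$ [18].
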